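# Near-Optimal Sparse and Low-Rank Decomposition of Arbitrary Tensors of Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider splitting a real tensor into a part of CP rank at most $r$ and a remainder with as few non-zero entries as possible. Without any assumption on the tensor, we compute a decomposition whose remainder has density within $\epsilon$ of the optimum. For order $K$ and side lengths at most $n$, the algorithm reads $n\cdot\mathrm{poly}(Kr/\epsilon)$ entries. For fixed $r$ and $\epsilon$, its running time is linear in $n$ and polynomial in $K$. The optimal density itself can be estimated from $\mathrm{poly}(r/\epsilon)$ entries, independently of $n$ and $K$. Both results hold at every level of corruption. They follow from a structural theorem: merging the modes in random pairs changes the optimal density by only $O(rK^{-c})$ on average.

## 1 Introduction

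Low-rank tensors describe latent variable models and multiway data, and their observed entries may contain gross errors. Shah, Rao and Tang [1] recover a low-rank tensor $\boldsymbol X$ from $\boldsymbol Z=\boldsymbol X+\boldsymbol Y$, with $\boldsymbol Y$ sparse, by contracting $\boldsymbol Z$ to a few matrices. One of their aims is to avoid a cost that grows exponentially with the order. They need linearly independent, incoherent factors. Because contraction superimposes supports, their guarantee for random supports at order three allows a corruption density of only $O(n^{-3/2}/\max(r,\log n))$. Later recovery theorems [2–4] also rely on incoherence.

We show that, up to an additive $\epsilon$ in the density, the problem can be solved with no such conditions and at a cost polynomial in the order. The factors may be coherent or dependent, the rank may exceed the side lengths, and an adversary may corrupt 99% of the entries.

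Assumption-free approximation algorithms and rank tests are known for matrices [5–7]. At growing order, uncorrupted low-rank tensors can be reconstructed from evaluations of their multilinear forms [8–10]. For corrupted tensors of growing order, the closest results concern rank one. The Goldreich–Levin algorithm [11] decodes $2\times\dots\times2$ sign tensors, and direct sum tests [12–14] apply when the corruption is small. Bao, Helsen and Nguyen [15] show that randomly grouping subsystems nearly preserves the fidelity of a quantum state with product states. This is a rank-one, Euclidean counterpart of our structural theorem. Euclidean estimates do not control the number of mismatched entries, so our proof is different.

We use weak regularity [16], sampling arguments for dense problems [17], and clustering of rank-one terms as in circuit reconstruction [18]. The main new tools are a Littlewood–Offord inequality for sums of real products and an invariance principle derived from it. The entropy step in the first of these is modelled on the proof of Chang's inequality in [19].

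### 1.1 Problem Setup

A tensor is a function $\boldsymbol Z:\Omega\to\mathbb R$, where $\Omega=\Omega_1\times\dots\times\Omega_K$ and $|\Omega_k|\le n$. The point $x$ is uniform in $\Omega$. The *density* of $\boldsymbol Y$ is $\Pr[\boldsymbol Y(x)\ne0]$, and
$$\mathrm{opt}_r(\boldsymbol Z)=\min_{\mathrm{rank}(\boldsymbol X)\le r}\Pr[\boldsymbol Z(x)\ne \boldsymbol X(x)].$$

Vectors are multiplied and divided entrywise. A *pairing* $\pi$ is a partition of $[K]$ into blocks of size at most two. A *random pairing* is uniform among those with $\lfloor K/2\rfloor$ pairs. A *$\pi$-product* is a map
$$u(x)=\prod_{B\in\pi}u_B(x_B),$$
given together with its factors, whose values are real vectors of length at most $r$. Its coordinates $u_i$ are its *terms*, and $[u]=\sum_iu_i$. A product whose factors each depend on a single mode is *full*. The tensors of rank at most $r$ are exactly the $[u]$ with $u$ full. Put
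$$\mathrm{val}(u)=\Pr\big[[u]=\boldsymbol Z\big],\qquad \mathrm{agr}(u,w)=\Pr\big[[u]=[w]\big],\qquad \mathrm{val}^*(\boldsymbol Z)=1-\mathrm{opt}_r(\boldsymbol Z).$$
Merging each block of $\pi$ into one mode gives a tensor $\boldsymbol Z^\pi$. Its full products are the $\pi$-products for $\boldsymbol Z$.

Algorithms may query entries. They use exact real arithmetic, comparisons, and real roots of univariate polynomials. All implied constants are absolute.

### 1.2 Influence

Let $x^k$ be $x$ with coordinate $k$ resampled. For a map $f$ on $\Omega$, set
$$\mathrm{Inf}_k(f)=\Pr[f(x)\ne f(x^k)],\qquad \mathrm{Inf}(f)=\sum_k\mathrm{Inf}_k(f).$$
The influence of a function of several maps is at most the sum of their influences. The *weight* of a product is $\mathrm{wt}(u)=\sum_B\Pr[u_B\ne\mathbf 1]$, and $\mathrm{Inf}(u)\le4\,\mathrm{wt}(u)$.

Replacing the zeros in each factor by ones gives $u=\bar uz$, where $\bar u$ has no zero entries and $z$ is a $0/1$-valued product. To *trim at accuracy $\eta$* is to delete the terms of density below $\eta^2/r$. This changes $[u]$ on at most an $\eta^2$ fraction of $\Omega$. Since $\Pr[u_i\neq0]\le\exp(-\sum_B\Pr[u_{B,i}=0])$, a trimmed product has $\mathrm{wt}(z)\le r^2/\eta^2$.

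Let $G_N=(\mathbb R\setminus\{0\})^N$. A *feature* is a homomorphism of one of the forms
$$\chi(g)=|g_i/g_l|\qquad\text{or}\qquad\chi(g)=\prod_{i\in S}\operatorname{sgn}g_i,\quad S\subseteq[N].$$
For $Q:\Omega\to G_N$, let $H(Q,\Lambda)$ be the common kernel of all features with $\mathrm{Inf}(\chi(Q))\le\Lambda$. A spanning forest of these ratios and a basis of these sign features have the same kernel. Hence
$$\sum_k\Pr\big[Q(x^k)/Q(x)\notin H(Q,\Lambda)\big]\le2N\Lambda. \tag{1}$$

## 2 Algorithm for Sparse and Low-Rank Decomposition

The algorithm alternately shortens the modes and halves their number. Shortening rests on the following sampling lemma.

**Lemma 2.1.** *Let $0<\eta<1/2$.*

*(a) Let $\{k\}$ be a block of a product $u$. One can compute a replacement for $u_k$ whose expected value is within $\eta$ of the best possible. This takes time $nK(r/\eta)^{O(r)}$ and reads $n\,\mathrm{poly}(r/\eta)$ entries, at positions independent of $u$.*

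*(b) One can estimate $\mathrm{val}^*(\boldsymbol Z)$, with expected absolute error at most $\eta$, from $\mathrm{poly}(Kr/\eta)$ non-adaptively chosen entries.*

*(c) Let $\boldsymbol Z'$ be the subtensor on $n'=\mathrm{poly}(Kr/\eta)$ independent uniform indices in each mode. Then $\mathbb E\,\mathrm{val}^*(\boldsymbol Z')\ge\mathrm{val}^*(\boldsymbol Z)$. Any full product $u'$ for $\boldsymbol Z'$, which may depend on these indices, can be converted into a full product $u$ for $\boldsymbol Z$ with $\mathbb E\,\mathrm{val}_{\boldsymbol Z}(u)\ge\mathbb E\,\mathrm{val}_{\boldsymbol Z'}(u')-\eta$. This takes time $n(Kr/\eta)^{O(r)}$ and reads $n\,\mathrm{poly}(Kr/\eta)$ entries.*

*(d) A full product of expected value at least $\mathrm{val}^*(\boldsymbol Z)-\eta$ can be found from $\mathrm{poly}(nKr/\eta)$ entries in time $\exp(\mathrm{poly}(nKr/\eta))$.*

Halving requires turning a solution for $\boldsymbol Z^\pi$ into one for $\boldsymbol Z$. Such a solution has arbitrary two-variable factors. The procedure Split (Algorithm 2 in the supplementary material) separates all of them without increasing the rank.

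Below, $c$ is the constant of Theorem 3.3, and $\epsilon_0=\epsilon/C$ for a sufficiently large constant $C$.

---
**Algorithm 1** Decompose$(\boldsymbol Z)$

1. Let $K$ be the order of $\boldsymbol Z$, and put $\eta=\min(\epsilon_0,2rK^{-c})$.
2. Draw a subtensor $\boldsymbol Z'$ as in Lemma 2.1(c).
3. If $2rK^{-c}>\epsilon_0$, compute $u'$ by applying Lemma 2.1(d) to $\boldsymbol Z'$.
4. Otherwise draw a random pairing $\pi$, run Decompose$((\boldsymbol Z')^\pi)$, and apply Split to the result to obtain $u'$.
5. **Output** the full product obtained from $u'$ by Lemma 2.1(c).

---

### 2.1 Computational Complexity

Subtensors and merged tensors are accessed through queries and are never stored. There is one recursive call at each of $O(\log K)$ levels. After the first subsampling, all side lengths are $\mathrm{poly}(Kr/\epsilon)$.

Each call to Split reads $\mathrm{poly}(Kr/\epsilon)$ entries. Its running time is $2^{O(r^2)}(Kr/\epsilon)^{O(r)}$, which is at most $2^{O(r^2)}+(Kr/\epsilon)^{O(r)}$. Step 3 runs once, on a tensor whose order and side lengths are $\mathrm{poly}(r/\epsilon)$. Altogether, Algorithm 1 reads $n\,\mathrm{poly}(Kr/\epsilon)$ entries and takes time
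$$n(Kr/\epsilon)^{O(r)}+\exp(\mathrm{poly}(r/\epsilon)). \tag{2}$$

## 3 Main Results

Throughout, $r\ge1$ and $0<\epsilon<1/2$. Proofs are in the supplementary material.

**Theorem 3.1.** *For every real tensor $\boldsymbol Z$, Algorithm 1 returns the factors of a tensor $\hat{\boldsymbol X}$ of rank at most $r$. With probability at least $9/10$, the remainder $\hat{\boldsymbol Y}=\boldsymbol Z-\hat{\boldsymbol X}$ has density at most*
$$\mathrm{opt}_r(\boldsymbol Z)+\epsilon .$$
*The algorithm reads $n\,\mathrm{poly}(Kr/\epsilon)$ entries and runs in time (2).*

**Theorem 3.2.** *For every real tensor $\boldsymbol Z$, of any order and size, $\mathrm{opt}_r(\boldsymbol Z)$ can be estimated to within $\pm\epsilon$, with probability at least $9/10$, from $\mathrm{poly}(r/\epsilon)$ non-adaptively chosen entries.*

Both follow from the next theorem.

**Theorem 3.3.** *There is an absolute constant $c\in(0,1)$ such that, for every $\boldsymbol Z$ and a random pairing $\pi$,*
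$$0\le\mathrm{opt}_r(\boldsymbol Z)-\mathbb E\,\mathrm{opt}_r(\boldsymbol Z^\pi)=O(rK^{-c}).$$
*More precisely, suppose $\eta=2rK^{-c}\le1/10$. With probability at least $1-2\eta$ over $\pi$, Split turns every $\pi$-product $u$ into a full product of expected value at least $\mathrm{val}(u)-O(\eta)$.*

The proof uses three lemmas. The first replaces $\boldsymbol Z$, in the analysis only, by a short list of products.

**Lemma 3.4.** *For $0<\eta<1$ there are signs $\varsigma_s$ and at most $\eta^{-2}$ products $w^s=\bar w^sz^s$, each with its own pairing and with $\mathrm{wt}(z^s)\le r^2/\eta^2$, such that every product $u$, for every pairing, satisfies*
$$\Big|\mathrm{val}(u)-\eta\sum_s\varsigma_s\,\mathrm{agr}(u,w^s)\Big|\le2\eta .$$

We call this list a *model of accuracy $\eta$*. If a random modification of $u$ changes each expected agreement by $O(\eta^2)$, then it changes the expected value by $O(\eta)$.

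The second lemma says that terms whose moduli move differently rarely cancel one another.

**Lemma 3.5.** *Let $v=v_0\prod_kD_k^{\xi_k}$, where $v_0\in\mathbb R^N$, $D_k\in G_N$, and the $\xi_k$ are finitely many independent uniform bits. Partition $[N]$ into classes. Suppose that whenever $i,l$ lie in different classes, $|D_{k,i}|\ne|D_{k,l}|$ for at least $m$ values of $k$. Then*
$$\Pr\Big[\sum_iv_i=0,\text{ but the sum over some class is non-zero}\Big]=O(N^4m^{-1/5}).$$

The third says that an exact linear relation can detect only the features of small influence.

**Lemma 3.6.** *There is an absolute constant $C_0\geq1$ with the following property. Let $Q$ and $e$ be $\mathbb R^N$-valued products, each of whose factors depends on a block of one of two fixed pairings. Suppose $Q$ has no zero entries and $\mathrm{wt}(e)\le A$, where $A\ge1$. Let $0<\delta<1$, $\Lambda\ge(2NA/\delta)^{C_0}$, $g\in H(Q,\Lambda)$ and $y\in\mathbb R^N$. Then*
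$$\big|\Pr[\langle y,Qe\rangle=0]-\Pr[\langle y,gQe\rangle=0]\big|\le\delta .$$
*The same bound holds conditionally on any values of at most four coordinates of $x$.*

In the corruption model of [1], Theorem 3.1 and the triangle inequality give the following.

**Corollary 3.7.** *Let $\boldsymbol Z=\boldsymbol X+\boldsymbol Y$, where $\mathrm{rank}(\boldsymbol X)\le r$ and $\boldsymbol Y$ has density $\rho$. With probability at least $9/10$, $\hat{\boldsymbol X}$ equals $\boldsymbol X$ on all but a $2\rho+\epsilon$ fraction of the entries.*

**Remarks** 1) Without assumptions, $\boldsymbol X$ is not identifiable. We do not claim recovery of every entry, which [1–4] address under their hypotheses.

2) Computing the rank of a real third-order tensor is NP-hard [20], so a running time polynomial in both $r$ and $1/\epsilon$ should not be expected.

3) Our polynomials have large degree, and we have not tried to reduce it.

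## 4 Extensions

1) **Tolerant testing.** For every $\rho$, Theorem 3.2 distinguishes $\mathrm{opt}_r\le\rho$ from $\mathrm{opt}_r\ge\rho+\epsilon$ with $\mathrm{poly}(r/\epsilon)$ queries.

2) **Missing entries.** Theorems 3.1–3.3 allow an arbitrary set of missing entries, counted as mismatches for every candidate. In the proof of Lemma 2.1, omit the corresponding equations. In the proof of Lemma 3.4, let the vector representing $\boldsymbol Z$ vanish at those entries. No other step uses the values of $\boldsymbol Z$.

3) **Open questions.** We do not know whether the exponent of $K$ in (2) can be made independent of $r$. Lemma 3.5 uses Descartes' rule of signs, and our proof does not cover complex tensors.

---

# Supplementary Material

## 1 The Splitting Algorithm

Write $\Lambda(A,\delta)=(4rA/\delta)^{C_0}$, a valid threshold in Lemma 3.6 when $N\le2r$. Given $\eta\le1/10$, define
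$$A_0=r^2/\eta^2,\qquad \Lambda_1=\Lambda(2A_0,\eta^2),\qquad A_1=A_0+4r^2\Lambda_1+\eta^{-3},$$
$$\Lambda_2=\Lambda(2A_1,\eta^2/A_1),\qquad\theta=\eta^2/(r\Lambda_2),\qquad h=A_1/\theta^3,\qquad\eta'=\eta/h,$$
$$\Lambda_3=\Lambda\big(2A_1/\eta+h+r^2/\eta'^2,\ \eta'^2\big).$$
These numbers and their reciprocals are at most $(2r/\eta)^{O(1)}$. Also $\Lambda_2\ge A_1$ and $\Lambda_3\ge5A_1$.

---
**Algorithm 2** Split$(\boldsymbol Z,\pi,u,\eta)$

Run Steps 1–4 for every subset of the terms, every endomorphism $\kappa$ of the group of sign vectors on that subset, and every sign vector $\sigma$. Output the best result.

1. Keep the chosen terms and write $u=\bar uz$. Multiply each $\bar u_B$ by $\kappa(\operatorname{sgn}\bar u_B)$, and then one of them by $\sigma$. Reset $u=\bar uz$.
2. For each pair $B$, choose $a_0,b_0$ to minimize $\Pr[\bar u_B\ne P_B]$, where
$$P_B(a,b)=\bar u_B(a,b_0)\,\bar u_B(a_0,b)/\bar u_B(a_0,b_0).$$
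For a singleton put $P_B=\bar u_B$. Then $P=\prod_BP_B$ is full. Set $e_B=u_B/P_B$ and $\lambda_B=\Pr[e_B\ne\mathbf1]$, so that $u=Pe$.
3. Call a pair $B=\{j,k\}$ *light* if $\lambda_B\le\theta^3$. For each light pair:
   - Let $R_j=\{a:\Pr_b[e_B(a,b)\ne\mathbf1]>\theta\}$, and draw $o_j$ uniformly outside $R_j$.
   - Let $\rho_j(a)=a$ for $a\in R_j$, and $\rho_j(a)=o_j$ otherwise. Define $R_k,o_k,\rho_k$ symmetrically.
   - If $e_B(o_j,o_k)=\mathbf1$, replace $e_B(a,b)$ by $e_B(\rho_j(a),o_k)\,e_B(o_j,\rho_k(b))$. Otherwise replace it by the constant $e_B(o_j,o_k)$.
4. Treat the remaining pairs in turn. For both labellings $B=\{j,k\}$ and every $b\in\Omega_k$, try replacing $u_B$ by $u_B(x_j,b)f(x_k)$, with $f$ computed by Lemma 2.1(a) at accuracy $\eta'$. Keep the best candidate.

---

Each choice of a best candidate uses a fresh sample of entries, large enough that the expected loss is at most $\eta'$. By Hoeffding's inequality, its size need only grow logarithmically with the number of candidates. All $2^{O(r^2)}$ runs share the same sampled positions. This gives the costs stated in Section 2.1.

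## 2 Proofs

We use three standard results.

- **Uniform convergence** [21]. If a family of sets has at most $\Pi$ traces on any $q$ points, then the expected maximum error of its empirical frequencies on $q$ independent samples is $O(\sqrt{\ln(2\Pi)/q})$.
- **Zero patterns** [22]. Any $M$ polynomials of degree at most $D$ in $d$ variables have at most $\binom{MD+d}{d}\le(MD+1)^d$ zero patterns.
- **Sign patterns** [23]. For such real polynomials, a point realizing each possible sign pattern can be found in $(MD+1)^{O(d)}$ operations.

### Proof of Lemma 2.1

For $V\in\mathbb R^{t\times r}$ and $y\in\mathbb R^t$, a *basic solution* of $V\alpha=y$ is obtained by solving a non-singular square subsystem, possibly empty, and setting the other unknowns to zero. Let $\mathrm{Dec}(V,y)$ be the basic solution satisfying the most equations, with ties broken by a fixed order on subsystems. Every consistent set of equations has a basic solution. Thus $\mathrm{Dec}$ is optimal among all $\alpha\in\mathbb R^r$, and it is computable in time $(2t)^{O(r)}$.

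(a) Draw $t$ uniform points, called anchors. Let the rows of $V_k$ be the values at the anchors of the product of all factors other than $u_k$. Let $y_k(a)$ list the entries of $\boldsymbol Z$ at the anchors with coordinate $k$ set to $a$. Put $u_k(a)=\mathrm{Dec}(V_k,y_k(a))$. For each $a$, the agreement sets of the vectors $\alpha$ have at most $(t+1)^r$ traces. The expected loss is therefore $O(\sqrt{r\ln(2t)/t})$.

(b) Draw separate anchors for every mode. For arbitrary matrices $V=(V_1,\dots,V_K)$, let $u^V$ have factors $\mathrm{Dec}(V_k,y_k(\cdot))$. Applying (a) to the modes in turn converts any full product independent of the anchors into some $u^V$. For $t=\mathrm{poly}(Kr/\eta)$, the total expected loss is at most $\eta/3$.

Fix the anchors and $q$ further points. The subsystems selected in all $qK$ decodings are determined by which minors of the matrices $(V_k\mid y_k(x_k))$ vanish. These are at most $qK(4t)^{r+1}$ polynomials of degree at most $r+1$ in $Ktr$ variables. Given the selections, Cramer's rule expresses agreement with $\boldsymbol Z$ at each point as the vanishing of a polynomial of degree at most $Kr$.

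Hence the agreement sets of the $u^V$ satisfy $\ln\Pi=O(Ktr^2\ln(2qKtr))$. For $q=\mathrm{poly}(Kr/\eta)$ uniform points,
$$\mathbb E\sup_V\big|\text{empirical value of }u^V-\mathrm{val}(u^V)\big|\le\eta/3. \tag{3}$$
Output the largest empirical value. It is determined by $q(Kt+1)$ non-adaptively chosen entries.

(c) Restricting an optimal product proves the first assertion. Given $u'$, draw fresh anchors in $[n']^K$ and convert $u'$ to the form $u^V$ within $\boldsymbol Z'$, losing at most $\eta/3$. Using the images of the anchors in $\Omega$, the same formula defines $u^V$ on all of $\Omega$. Output this product.

It remains to bound $\mathbb E\sup_V|\mathrm{val}_{\boldsymbol Z'}(u^V)-\mathrm{val}_{\boldsymbol Z}(u^V)|$. By Jensen's inequality, we may replace the first value by its empirical version on $q$ uniform points of $[n']^K$. Except with probability $K(Kt+q)^2/n'\le\eta/3$, these points and the anchors have distinct indices in every mode. Their images are then independent and uniform in $\Omega$, so (3) applies.

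(d) Treat the at most $nKr$ factor entries as unknowns. Agreement at a point is a polynomial equation of degree $K$, so $\Pi\le(qK+1)^{nKr}$. Take $q=\mathrm{poly}(nKr/\eta)$ samples and maximize the empirical value by enumerating sign patterns. $\square$

### Proof of Lemma 3.4

Represent a tensor by the indicator of its graph in $L^2(\Omega\times\mathbb R)$, with counting measure on $\mathbb R$. These are unit vectors, and their inner products are agreement probabilities.

Start with the vector of $\boldsymbol Z$ as the residual. While some $[w]$ has inner product of modulus greater than $\eta$ with the residual, subtract $\pm\eta$ times its vector. The squared norm drops by more than $\eta^2$, so there are at most $\eta^{-2}$ steps. Trimming all the chosen products adds at most $\eta\cdot\eta^{-2}\cdot\eta^2=\eta$ to the error. $\square$

### Proof of Lemma 3.5

For $y\in\mathbb R^N$, let $E_y$ be the set of vectors $v$ such that $yv$ has total sum zero and some non-zero class sum. This family is invariant under multiplication by $G_N$. Consequently
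$$\|g\|:=\sup_y\big|\Pr[gv\in E_y]-\Pr[v\in E_y]\big|$$
satisfies $\|gg'\|\le\|g\|+\|g'\|$. Conditioning on $\xi_k$ and using the same invariance gives
$$\|D_k\|\le\beta_k:=\max_y\big|\Pr[v\in E_y\mid\xi_k=1]-\Pr[v\in E_y\mid\xi_k=0]\big|.$$

Fix $i,l$ in different classes, and $m$ indices $k$ with $|D_{k,i}|\ne|D_{k,l}|$. For each of them, let $T_k$ be the indicator that $v$ lies in a set attaining $\beta_k$. The vector $T=(T_k)$ is determined by the zero pattern of at most $(N+1)m$ linear forms on $\mathbb R^N$. Its entropy is therefore at most $N\ln((N+1)m+1)$.

The bits are independent, so this entropy bounds the sum of their mutual informations with $T$. By Pinsker's inequality, the $k$th summand is at least $\beta_k^2/2$. Thus one of these indices satisfies
$$\|D_k\|\le\beta:=\sqrt{2N\ln((N+1)m+1)/m}.$$

Choose such an index $k(p)$ for each of the at most $N^2/2$ pairs $p$ from different classes. Let $g=\prod_pD_{k(p)}^{2j_p}$, with the $j_p$ independent and uniform in $[J]$. Then $\|g\|\le N^2J\beta$.

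Now fix $v$, and group the coordinates $i$ by the tuple $(D_{k(p),i}^2)_p$. Each group lies within a class. If every group sum of $v$ is zero, then $gv\notin E_{\mathbf1}$. Otherwise $\sum_ig_iv_i$ is a non-trivial exponential sum in the $j_p$, with positive bases and at most $N$ terms. In one variable, such a sum has fewer than $N$ real zeros, by Descartes' rule of signs. Induction on the number of variables shows that it vanishes with probability at most $N^3/J$. Therefore
$$\Pr[v\in E_{\mathbf1}]\le N^2J\beta+N^3/J .$$
We may assume $\beta\le1$. Taking $J=\lceil\beta^{-1/2}\rceil$ gives $O(N^3\sqrt\beta)=O(N^4m^{-1/5})$. $\square$

### Proof of Lemma 3.6

*A random cube.* The two pairings form a graph of maximum degree two. Let $U$ consist of the conditioned coordinates and their neighbours, so $|U|\le12$. Give the vertices independent continuous labels. Let $S$ be the set of vertices outside $U$ whose label exceeds those of their neighbours. No factor involves two elements of $S$.

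Draw $x$ from the conditional law, and draw a resampled symbol for every mode. For $\xi\in\{0,1\}^S$, substitute the resampled symbols where $\xi_k=1$. For uniform $\xi$, the resulting point again has the conditional law. Put $D_k=Q(x^k)/Q(x)$.

Let $L=(2NA/\delta)^{C_1}$, with $C_1$ a large constant. Join $i$ and $l$ when $\mathrm{Inf}(|Q_i/Q_l|)\le L$, and take the connected components as classes. Call $k\in S$ *noisy* if some factor of $e$ involving $k$ differs from $\mathbf1$ at $x$ or $x^k$. Call it *uneven* if $|D_k|$ is non-constant on some class. With probability at least $1-\delta/2$, both of the following hold.

1. At most $24A/\delta$ indices are noisy, and at most $6NL/\delta$ are uneven.
2. Every feature with $\mathrm{Inf}(\chi(Q))>L$ has $\chi(D_k)\ne1$ for at least $\mathrm{Inf}(\chi(Q))/40$ indices $k\in S$.

The first follows from Markov's inequality, since the expected counts are at most $4A$ and $NL$.

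For the second, write $I=\mathrm{Inf}(\chi(Q))$. For $k\notin U$, the event $\{k\in S,\ \chi(D_k)\ne1\}$ has probability at least $\mathrm{Inf}_k(\chi(Q))/3$ and depends only on the closed neighbourhood of $k$. Colour the vertices with five colours so that vertices of the same colour are at distance at least three. Within a colour these events are independent. For some colour their probabilities sum to at least $(I-12)/15\ge I/20$. Chernoff's bound gives failure probability at most $e^{-L/160}$, and there are at most $2^N+N^2$ features.

*Moduli.* Fix a cube satisfying 1 and 2, and fix its noisy bits. On the remaining cube, $Qe=v_0\prod_kD_k^{\xi_k}$. Lemma 3.5 applies to both $yQe$ and $ygQe$, with $m\ge L/40-24A/\delta$. At a cost of $\delta/4$ each, we may replace the event that the total sum vanishes by the event that every class sum vanishes.

*Signs.* Fix the uneven bits as well. The remaining $D_k$ have constant modulus on each class, and so does $g$, since $\Lambda\ge L$. They can therefore all be replaced by their signs without changing the two new events.

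By 1 and 2, a sign feature that is trivial on all remaining $D_k$ has influence at most $40(24A+6NL)/\delta$. For large $C_0$ this is at most $\Lambda$, so the feature is trivial on $g$. Hence $\operatorname{sgn}g$ belongs to the group generated by the remaining $\operatorname{sgn}D_k$. The product $\prod_k(\operatorname{sgn}D_k)^{\xi_k}$ is uniform on this group. The two new events thus have equal probability, and the total error is at most $\delta$. $\square$

### Proof of Theorem 3.3

A full product is a $\pi$-product, so $\mathrm{opt}_r(\boldsymbol Z^\pi)\le\mathrm{opt}_r(\boldsymbol Z)$. The upper bound is trivial if $\eta>1/10$. Otherwise it follows by applying the assertion about Split to an optimal $u$. We now prove that assertion.

**Good pairings.** Take a *coarse* model of accuracy $\eta$ and a *fine* model of accuracy $\eta'$. Let $\bar w:\Omega\to G_N$ be the concatenation of all their $\bar w^s$, and $z^*$ that of all their $z^s$.

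Consider the functions $|\bar w_l|$, and the functions $\chi(\bar w)$ with $\chi$ a sign feature. Call such a function $f$ *tame* if $\mathrm{Inf}(f/p_f)\le5A_1$ for some nowhere-zero scalar full product $p_f$. Choose at most $2N$ tame functions such that every tame function is a product of some of them. Let $F$ list their ratios $f/p_f$, so that $\mathrm{Inf}(F)\le10NA_1$.

Call mode $k$ *exceptional* if, with probability greater than $\eta'^2$, one of the following fails:
$$F(x^k)=F(x),\qquad z^*(x^k)=z^*(x),\qquad\bar w(x^k)/\bar w(x)\in H(\bar w,2\Lambda_3). \tag{4}$$
By (1) and the bounds on $\mathrm{Inf}(F)$ and $\mathrm{wt}(z^s)$, there are at most $(2r/\eta)^{O(1)}$ exceptional modes. None of these objects depends on $\pi$.

A pair of $\pi$ is *shared* if it is also a block of some coarse $w^s$. Call $\pi$ *good* if it has at most $\eta^{-3}$ shared pairs and does not pair two exceptional modes. Two given modes are paired with probability at most $1/(K-1)$, so the expected number of shared pairs is at most $\eta^{-2}$. Since $K=(2r/\eta)^{1/c}$, a sufficiently small $c$ makes $\pi$ good with probability at least $1-2\eta$.

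Fix a good $\pi$ and any $\pi$-product $u$. We exhibit a run of Split in which each step loses $O(\eta)$. Agreement with $w^s$ is the linear relation $\langle(\mathbf1,-\mathbf1),(u,w^s)\rangle=0$, to which Lemma 3.6 applies.

**Step 1: aligning $u$ with the coarse model.** First trim $u$ at accuracy $\eta$. Form a graph on the terms of $\bar u$ and of the coarse $\bar w^s$. Join two terms if the modulus of their ratio has influence at most $\Lambda_1$. Call term $i$ of $u$ *matched* if it is connected to a model term. In that case $\mathrm{Inf}(|\bar u_i/\bar w_{l(i)}|)\le r\Lambda_1$ for some coarse term $l(i)$.

For $\tau>0$, let $g_\tau$ equal $1$ on the matched terms and $\tau$ on the others. Then $(g_\tau,\mathbf1)\in H((\bar u,\bar w^s),\Lambda_1)$ for every coarse $s$. By Lemmas 3.6 and 3.4,
$$\mathrm{val}(g_\tau u)\ge\mathrm{val}(u)-O(\eta).$$
For all but finitely many $\tau$, every point with $[g_\tau u]=\boldsymbol Z$ has its matched terms summing to $\boldsymbol Z$. We may therefore delete the unmatched terms at a cost of $O(\eta)$.

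Next consider the sign features $\chi$ of the remaining terms such that $\mathrm{Inf}(\chi(\bar u)\chi'(\bar w))\le\Lambda_1$ for some sign feature $\chi'$ of the coarse terms. Let $\mathcal L$ be the group they generate, and $\mathcal L^\perp$ its annihilator among sign vectors. Every $\sigma\in\mathcal L^\perp$ has $(\sigma,\mathbf1)\in H((\bar u,\bar w^s),\Lambda_1)$ for all coarse $s$. Thus, for uniform $\sigma\in\mathcal L^\perp$,
$$\mathbb E\,\mathrm{val}(\sigma u)\ge\mathrm{val}(u)-O(\eta).$$
Let $\kappa$ be a projection onto $\mathcal L^\perp$. At each point, $\sigma\kappa(\operatorname{sgn}\bar u)$ is uniform in $\mathcal L^\perp$. Hence some choice of $\sigma$ makes Step 1 lose only $O(\eta)$.

The homomorphism $\omega\mapsto\omega\kappa(\omega)$ is trivial on $\mathcal L^\perp$. Each of its coordinates therefore lies in $\mathcal L$ and is a product of at most $r$ generators. So there are sign features $\chi_i'$ of the coarse terms such that the new $\bar u$ satisfies
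$$\mathrm{Inf}(\bar u/M)\le2r^2\Lambda_1,\qquad\text{where }M=\phi(\bar w),\quad\phi(\gamma)_i=\chi_i'(\gamma)\,|\gamma_{l(i)}| . \tag{5}$$

**Step 2: extracting a full product.** This step does not change $u$. For uniform $a_0,b_0$, the probability that $\bar u_B\ne P_B$ is the probability that
$$\frac{\bar u_B(a,b)\,\bar u_B(a_0,b_0)}{\bar u_B(a,b_0)\,\bar u_B(a_0,b)}\ne\mathbf1 .$$
If $B=\{j,k\}$ is not shared, the corresponding cross-ratio of $M$ is identically $\mathbf1$. The displayed ratio then equals that of $\bar u/M$, so it is non-trivial with probability at most $2\,\mathrm{Inf}_j(\bar u/M)$. Using (5), and accounting for zeros and shared pairs, we obtain
$$\mathrm{wt}(e)\le A_1,\qquad\mathrm{Inf}(P/M)\le5A_1. \tag{6}$$

**Step 3: the light pairs.** The sets $R_j,R_k$ have measure at most $\lambda_B/\theta\le1/2$. We first substitute $\rho_j(x_j)$ for $x_j$ inside $e$, one mode at a time, leaving $P$ unchanged. Regard $(x_j,o_j)$ as a single coordinate. Since $\rho_j(x_j)$ is uniform, every intermediate $e$ has weight at most $A_1$ on this enlarged space.

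Fix a coarse $s$, put $Q=(P,\bar w^s)$, and consider the substitution at $j\in B=\{j,k\}$. Let $b$ be the current second argument of $e_B$, which is uniform. Condition on coordinate $k$ and on the partner $l$ of $j$ in $w^s$, if there is one. Let $W(a,y)$ be the conditional probability of agreement with $w^s$ when $x_j=a$ and $e_B$ is replaced by the constant $y$.

Let $\mu\ge1/2$ be the measure of the complement of $R_j$, and let $a,o$ be independent and uniform in that complement. By exchanging $a$ and $o$, the change in expected agreement is
$$\mu\,\mathbb E\big[W(a,e_B(o,b))-W(a,e_B(a,b))\big]=\mu\,\mathbb E\big[W(o,e_B(a,b))-W(a,e_B(a,b))\big].$$
Subtract $\mu\,\mathbb E[W(o,\mathbf1)-W(a,\mathbf1)]=0$. The change then has modulus at most
$$2\mu\,\mathbb E\Big[1_{\{e_B(a,b)\ne\mathbf1\}}\ \sup_y|W(o,y)-W(a,y)|\Big]. \tag{7}$$
For a shared pair this is at most $2\lambda_B\le2\theta^3$.

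Suppose $B$ is not shared, so $l\ne k$. Changing $x_j$ from $a$ to $o$ multiplies $Q$ by a vector $g$ depending only on $(a,o,x_l)$. Call this triple *bad* if $g\notin H(Q,\Lambda_2)$ or if the factor of $z^s$ containing $j$ changes. Let $\beta_j$ be its probability of being bad for unrestricted uniform $a,o$. By (1),
$$\sum_j\beta_j\le4r\Lambda_2+4A_0\le8r\Lambda_2 .$$

If the triple is not bad, Lemma 3.6, conditioned on coordinates $j,k,l$, bounds the supremum in (7) by $\eta^2/A_1$. Badness is independent of $b$, and each $a\notin R_j$ has $\Pr_b[e_B(a,b)\ne\mathbf1]\le\theta$. Hence (7) is at most $2\lambda_B\eta^2/A_1+4\theta\beta_j$. Summed over all modes, the change is at most
$$4\eta^2+32\theta r\Lambda_2+4\theta^3\eta^{-3}=O(\eta^2).$$
By Lemma 3.4, the substitutions lose $O(\eta)$ in expected value.

Now compare $e_B(\rho_j(a),\rho_k(b))$ with the factor actually used in Step 3. If $e_B(o_j,o_k)=\mathbf1$, they agree outside $R_j\times R_k$. The other case has probability at most $4\lambda_B$, and then they agree unless $a\in R_j$ or $b\in R_k$. So they differ with probability at most
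$$\lambda_B^2/\theta^2+8\lambda_B^2/\theta\le9\theta\lambda_B .$$
These errors sum to at most $9\theta A_1\le9\eta^2$. The new $e$ has expected weight at most $2A_1$. At a further cost of $\eta$, we may assume that its weight is at most $2A_1/\eta$.

**Step 4: the remaining pairs.** There are at most $h$ of these. Throughout this step we therefore have $u=Pe$ with $\mathrm{wt}(e)\le2A_1/\eta+h$. It suffices to show that each pair costs $O(\eta')$.

By (6), every $|M_i|$ and every $\operatorname{sgn}M_i$ is tame. Hence there is a full product $p$, with no zero entries, such that $M/p$ is a function of $F$. Let $B=\{j,k\}$ be the current pair, labelled so that $k$ is not exceptional. For $b\in\Omega_k$, let $u^b$ be obtained by replacing $u_B$ with
$$u_B(x_j,b)\,p_k(x_k)/p_k(b).$$

Take $b=x_k$ and evaluate $u^b$ at $x^k$. This point is uniform and independent of $b$. For a fine $s$, put
$$g=\big(p(x^k)/p(x),\ \bar w^s(x^k)/\bar w^s(x)\big).$$
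Suppose (4) holds. Then $(u^b,w^s)(x^k)=g\cdot(u,w^s)(x)$. Moreover $g=(\phi(\gamma),\gamma^s)$, where $\gamma=\bar w(x^k)/\bar w(x)$ and $\gamma^s$ is its part belonging to $w^s$.

We claim that in this case $g\in H((P,\bar w^s),\Lambda_3)$. Let $\chi$ be a feature with $\mathrm{Inf}(\chi(P,\bar w^s))\le\Lambda_3$. The map $\gamma\mapsto\chi(\phi(\gamma),\gamma^s)$ is a feature of $G_N$. By (6), its influence on $\bar w$ is at most $\Lambda_3+5A_1\le2\Lambda_3$. The last condition in (4) gives $\chi(g)=1$, as claimed.

The vector $g$ depends only on the resampled symbol and on at most two coordinates of $x$. Conditioning on these and applying Lemma 3.6 gives
$$\big|\mathbb E_b\,\mathrm{agr}(u^b,w^s)-\mathrm{agr}(u,w^s)\big|\le3\eta'^2 .$$
This holds for every fine $s$. By Lemma 3.4, some $b$ has $\mathrm{val}(u^b)\ge\mathrm{val}(u)-O(\eta')$. Step 4 tries this $b$, and in expectation its factor $f$ is within $\eta'$ of the best one. The total loss is $O(h\eta')=O(\eta)$, and the final product is full. $\square$

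### Proof of Theorem 3.1

Subsampling does not decrease the expected optimal value, by Lemma 2.1(c). Merging never decreases the optimal value. By Lemma 2.1 and Theorem 3.3, each level therefore adds $O(\eta)$ to the expected gap between the optimum and the value returned.

The last level has $\eta=\epsilon_0$. At the other levels, $\eta=2rK^{-c}\le\epsilon_0$ decreases geometrically as the order grows. The total expected gap is thus $O(\epsilon_0)\le\epsilon/10$. The gap is non-negative, so Markov's inequality gives the stated probability. The costs were computed in Section 2.1. $\square$

### Proof of Theorem 3.2

Merge random pairs repeatedly until the current order $K'$ satisfies $2r(K')^{-c}>\epsilon_0$. This reads no entries and leaves $K'\le\mathrm{poly}(r/\epsilon)$. The optimal value never decreases. By Theorem 3.3 and the same geometric sum, its expected increase is $O(\epsilon_0)$.

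Apply Lemma 2.1(b) to the merged tensor with accuracy $\epsilon_0$, and subtract the result from one. This uses $\mathrm{poly}(r/\epsilon)$ non-adaptive queries and has expected absolute error at most $\epsilon/10$. Markov's inequality completes the proof. $\square$
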